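# Near-Optimal Queries over Machine Learning Models at Every Oracle Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Queries over ML predictions are often answered by scoring every object with a cheap *proxy* and sending some objects to an expensive *oracle*. Ding, Amer-Yahia and Lakshmanan proved that, under their Proxy Quality assumption, a prefix of the proxy ranking is the best answer of its size. This solves Precision-Target (PT) and Recall-Target (RT) queries when the oracle is never called. Recent work allows oracle calls but fixes the answer size. We remove both restrictions.

For fixed targets and any fixed $\varepsilon>0$, we construct in polynomial time a family of strategies that matches **every** adaptive strategy to within $\varepsilon$ in success probability, expected precision and expected recall, at no greater oracle cost. This gives an approximation scheme for PT and RT queries that relaxes neither the target, nor the failure rate, nor the budget. We also show that fixing the answer size can lose a constant on arbitrarily large databases, and that exact optimization is NP-hard when oracle costs vary.

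## 1 Introduction

Selecting images, patients or documents with a learned predicate is expensive when every object must be shown to a large model or a human expert. A proxy reduces this expense at some risk of error. A PT query asks for precision at least $\gamma$ with probability at least $1-\delta$, and an RT query asks the same of recall [3]. The other measure, called the *complementary rate* (CR), should be as high as possible.

Theorem 1 of Ding et al. [1] says that the $k$ proxy-nearest objects maximize both success probability and expected CR among all sets of size $k$. Their algorithm PQA therefore finds the best answer that uses no oracle calls. The closest later result [2] allows a budget of adaptive calls. It proves that a rule called Pivot, which inspects objects at the current cutoff, is optimal when exactly $k$ objects must be returned.

PT and RT queries do not prescribe $k$. A strategy may use the oracle's replies to decide what to probe, when to stop and how much to return. This raises two challenges. First, the natural dynamic program has exponentially many states. Second, validity is a sharp threshold, so a small relative error in a count can change the success probability by a constant.

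Our contributions are as follows.

- We extend the optimality guarantee of [1], up to an additive $\varepsilon$, to all adaptive strategies. The result covers arbitrary oracle costs, worst-case and expected budgets, and joint targets (Theorem 1).
- We give Algorithm PQB, which meets the PT or RT guarantee and the budgets exactly and comes within $\varepsilon$ of the best expected CR (Corollary 1).
- We prove a constant gap between PQB and the strategies of [1, 2], and we prove that exact optimization is NP-hard (§5).

The running time is polynomial in the input size, with a degree independent of $\varepsilon$, but it is doubly exponential in $1/\varepsilon$. The contribution is thus theoretical. Proofs omitted from the body are in the Appendix.

## 2 Problem Studied

### 2.1 Use Cases

**Example 1 (Document Filtering).** The oracle is a language model billed by the token. Costs differ between documents, and the user limits both the largest bill and the average bill.

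**Example 2 (Cohort Selection).** A study needs most of the eligible patients. If chart review confirms unusually many, a short list meets the recall target. Otherwise the list must be longer.

### 2.2 Query

Let $D=\{1,\dots,n\}$ be sorted by proxy distance to the query object, and let $D_k=\{1,\dots,k\}$. The *label* $X_i$ is 1 if $i$ is an oracle neighbor and 0 otherwise. We use the following consequence of the assumption made in [1].

**Assumption (Proxy Quality).** The oracle's replies for different objects are independent, and the probabilities $p_i=\Pr[X_i=1]$ are known.

Probing $i$ costs $c_i>0$ and reveals $X_i$. Any further detail in the reply can be simulated from $X_i$ with private randomness. All inputs are rational, and objects with $p_i=0$ are discarded. For $T\subseteq D$ put

$$N_T=\sum_{i\in T}X_i,\quad p(T)=\sum_{i\in T}p_i,\quad v(T)=\sum_{i\in T}p_i(1-p_i),\quad c(T)=\sum_{i\in T}c_i.$$

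Also put $\xi_T=N_T-p(T)$, $N=N_D$ and $\mu=p(D)$.

An answer $S$ has precision $M_p=N_S/|S|$ and recall $M_r=N_S/N$, with $0/0=1$. It is *valid* if $M_p\ge\gamma_p$ and $M_r\ge\gamma_r$. PT queries have $\gamma_r=0$, RT queries have $\gamma_p=0$, and *joint-target* queries have both targets positive.

A *strategy* $\pi$ probes a set $Q$ adaptively, possibly using randomness, and returns any answer. It has *cap* $B$ if $c(Q)\le B$ on every run. Define

$$\mathrm{cost}(\pi)=\mathbb E\,c(Q),\qquad \mathrm{qual}(\pi)=(PoS,\ \mathbb E M_p,\ \mathbb E M_r),$$

where $PoS$ is the probability of a valid answer. Inequalities between such triples are coordinatewise.

Keeping probed neighbors and dropping probed non-neighbors never lowers either measure. We therefore assume that the answer consists of the $a=N_Q$ neighbors found and an *accepted* set $A$ of unprobed objects. The *rejected* set is $R=D\setminus(Q\cup A)$. We call $(Q,A,a)$ the *ending* of the run. Given the ending, the labels outside $Q$ keep their original independent law.

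**Problem 1.** Given a PT or RT query, a failure rate $\delta\in(0,1)$ and budgets $B,\bar B\ge 0$, maximize the expected CR over strategies with cap $B$, cost at most $\bar B$ and $PoS\ge1-\delta$.

## 3 Approach Overview

We distinguish two cases by the expected number $\mu$ of neighbors.

**Few neighbors.** Only boundedly many objects have a non-negligible probability. The others behave like a Poisson process and can be probed in one fixed order. This leaves polynomially many states.

**Many neighbors.** We cut a run into rounds of nearly equal variance. The deviation of a round's count from its mean has almost the same normal law whichever objects are probed. We can therefore simulate a round to learn its batch, probe that batch in reality, and give the observed deviation to the simulation as the deviation of its *next* round.

**Example 3.** If three simulated rounds have deviations $Z_0,Z_1,Z_2$, the real batches have deviations close to $Z_1,Z_2,Z_3$. The totals differ by about $Z_3-Z_0$. This difference does not grow with the number of rounds.

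We then show that a small change to the answer makes validity insensitive to such an error. What remains is a decision tree of bounded size, whose batches we find by linear programming.

| Method | Oracle calls | Answer size | Guarantee |
|---|---|---|---|
| PQA [1] | none | best fixed $k$ | optimal among fixed sets |
| Pivot [2] | adaptive, limited in number | given $k$ | optimal for that $k$ |
| PQB | adaptive, arbitrary costs | depends on the replies | within $\varepsilon$ of every strategy |

## 4 Formal Analysis and Algorithms

Let $1/\varepsilon\ge10$ be an integer and let $\gamma_p,\gamma_r\in\{0\}\cup[\varepsilon,1-\varepsilon]$. Any fixed targets in $[0,1)$ satisfy this for small $\varepsilon$. All constants in $O(\cdot)$ are absolute. Set

$$L=\varepsilon^{-12},\qquad K=L^2,\qquad J=K^{L+1},\qquad \mu_0=J^3 .$$

We treat $\mu\le\mu_0$ in §4.1 and $\mu>\mu_0$ in §4.2, and combine them in §4.3.

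### 4.1 Few Neighbors

Put $\kappa=\varepsilon^3/\mu_0$. Call $i$ *heavy* if $p_i>\kappa$ and *light* otherwise. There are at most $\mu_0/\kappa$ heavy objects. Sort the light objects by increasing $c_i/p_i$.

A strategy is *ordered* if it probes light objects only in this order, without skipping any, and accepts either only heavy objects or all unprobed objects.

**Lemma 1 (Ordering).** *If $\mu\le\mu_0$, then for every strategy $\pi$ with cap $B$ there is an ordered strategy $\pi'$ with cap $B$ such that $\mathrm{cost}(\pi')\le\mathrm{cost}(\pi)$ and $\mathrm{qual}(\pi')\ge\mathrm{qual}(\pi)-O(\varepsilon)$.*

Ordered strategies are the policies of an acyclic Markov decision process. A state records the probed heavy set, the number of light probes and the number of neighbors found. There are at most $2^{\mu_0/\kappa}(n+1)^2$ states. Probes that would exceed the cap are disallowed.

We use the standard *flow polytope* [17]. It has a variable for the probability of visiting each state and taking each action, subject to flow conservation. Every ordered strategy gives a point of this polytope. Conversely, every point is realized by choosing actions in proportion to their variables. Cost and quality are linear in the variables.

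### 4.2 Many Neighbors

Assume $\mu>\mu_0$ and put

$$s=\lceil\sqrt\mu\,\rceil,\qquad \Delta=\varepsilon^5s,\qquad h=\varepsilon^{12}s^2 .$$

Then $\sqrt h=\varepsilon\Delta$, $\ \mu\le s^2=Lh\le4\mu$, $\ s\ge\varepsilon^{-100}$ and $\sqrt h\ge10J$.

#### 4.2.1 Plans

Let $M$ be a random variable with distribution function $F$. Draw $U$ uniformly from $[F(M-),F(M)]$, and call $\zeta=\lceil KU\rceil$ the *bin* of $M$. The bin is exactly uniform on $\{1,\dots,K\}$. Fix rationals $g(\zeta)$ within $1/K$ of $\Phi^{-1}((\zeta-\frac12)/K)$, where $\Phi$ is the standard normal distribution function.

**Lemma 2 (Normal Approximation).** *Let $M$ be the centered sum of a bounded number of coin flips, where each bias and the decision to stop may depend on earlier flips. Let $V$ be the sum of their conditional variances. Suppose that always $V\le s^2$ and $|V-w|\le u$, for constants $w,u\ge0$.*

*(a) $M$ can be coupled with a standard normal $Z$ so that $\mathbb E|M-\sqrt wZ|\le\sqrt{u+s}$.*

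*(b) If $w=h$ and $u\le s$, the bin $\zeta$ of $M$ satisfies $\mathbb E|M-\sqrt h\,g(\zeta)|=O(\sqrt h/L)$.*

A *plan* is a tree of depth at most $L$ in which every internal node has children numbered $1,\dots,K$. It has at most $J$ nodes. Each node $x$ has a batch $T_x\subseteq D$, and the batches along any path from the root are disjoint. For a leaf $z$, let $Q_z$ be the union of the batches on its path. The leaf also has an accepted set $A_z\subseteq D\setminus Q_z$.

To execute a plan, start at the root. At an internal node $x$, probe $T_x$ and move to the child given by the bin of $\xi_{T_x}$. At a leaf $z$, probe $T_z$ and accept $A_z$. Thus $z$ is reached with probability $K^{-\mathrm{depth}(z)}$, whatever the batches are.

The *nominal count* of $z$ is

$$\hat a_z=p(Q_z)+\sqrt h\sum_{\zeta\text{ on the path to }z}g(\zeta).$$

A plan is *balanced* if $h\le v(T_x)\le h+1$ at internal nodes and $v(T_z)\le h$ at leaves.

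**Lemma 3 (Delay).** *For every deterministic strategy $\pi$ with cap $B$ there is a random balanced plan with cap $B$, carrying a number $a_z$ at each leaf, with the following property. Draw the plan, and then draw a leaf $z$ with probability $K^{-\mathrm{depth}(z)}$. Then $(Q_z,A_z,a_z)$ has the law of the ending of $\pi$, and $\mathbb E|a_z-\hat a_z|=O(\sqrt h)$.*

#### 4.2.2 Margins and Signatures

Consider a triple $(Q,A,\hat a)$, where the real number $\hat a$ estimates the number of neighbors found. Define

$$t=\hat a+p(A),\quad \ell=\hat a+|A|,\quad m_p=t-\gamma_p\ell,\quad m_r=(1-\gamma_r)t-\gamma_rp(R),$$

and the *margins*

$$G_p=m_p+\xi_A,\qquad G_r=m_r+(1-\gamma_r)\xi_A-\gamma_r\xi_R .$$

If $\hat a=a$, the answer is valid exactly when both margins are nonnegative. Replacing $a$ by $\hat a$ changes each margin by at most $|a-\hat a|$.

**Lemma 4 (Repair).** *Fix $(Q,A,\hat a)$ with $t\ge\varepsilon^2\mu$. One can move at most $q=\lceil16\Delta/\varepsilon\rceil$ objects between $A$ and $R$, without probing them, so that the new margins satisfy*

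$$\Pr[G_p'\ge3\Delta,\ G_r'\ge3\Delta]\ \ge\ \Pr[G_p\ge-\Delta,\ G_r\ge-\Delta]-O(\varepsilon).$$

This lemma is the reason the targets need not be relaxed. It lets us describe a leaf by a bounded amount of data.

A *signature* is either the symbol $\bot$ or a tuple $(\alpha,\beta,y_p,y_r,w_A,w_R)$ in which:

- $\alpha\in[0,1]$ and $\beta\in[\varepsilon^3,1]$ are multiples of $\varepsilon^3$;
- each of $y_p,y_r$ is either $-\infty$ or a multiple of $\Delta$ in $[-s/\varepsilon,s/\varepsilon]$;
- $w_A,w_R\in[0,s^2]$ are multiples of $h$.

There are $\mathrm{poly}(1/\varepsilon)$ signatures. A triple *fits* $\bot$ if $A=\varnothing$. It fits a tuple *with slack $u$* if

$$\begin{gathered}t\ge\alpha\ell-u,\qquad t\ge\beta\mu-u,\qquad m_p\ge y_p-u,\qquad m_r\ge y_r-u,\\ |v(A)-w_A|\le h+u,\qquad |v(R)-w_R|\le h+u.\end{gathered}\tag{1}$$

For independent standard normals $Z_A,Z_R$, put

$$\Gamma_p=y_p+\sqrt{w_A}Z_A,\qquad \Gamma_r=y_r+(1-\gamma_r)\sqrt{w_A}Z_A-\gamma_r\sqrt{w_R}Z_R .$$

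The *score* of the tuple is $(\Pr[\Gamma_p\ge\Delta,\Gamma_r\ge\Delta],\ \alpha,\ \beta)$. The score of $\bot$ is $(\mathbf 1[\gamma_r=0],1,0)$.

**Lemma 5 (Signatures).** *Let $(Q,A,a)$ have the law of the ending of a strategy $\pi$. Let $\hat a$ be jointly distributed with it, with $\mathbb E|a-\hat a|=O(\sqrt h)$.*

*(a) There are a set $A'\subseteq D\setminus Q$ and a signature $\sigma$, both functions of $(Q,A,\hat a)$, such that $(Q,A',\hat a)$ fits $\sigma$ with slack 0 and $\mathbb E\,\mathrm{score}(\sigma)\ge\mathrm{qual}(\pi)-O(\varepsilon)$.*

*(b) If $(Q,A,\hat a)$ always fits a jointly distributed signature $\sigma$ with slack $\sqrt h$, then $\mathrm{qual}(\pi)\ge\mathbb E\,\mathrm{score}(\sigma)-O(\varepsilon)$.*

#### 4.2.3 Finding the Batches

A *skeleton* $\Sigma$ is the tree of a plan, without its sets, together with a signature $\sigma_z$ at each leaf. Its score is $\sum_zK^{-\mathrm{depth}(z)}\mathrm{score}(\sigma_z)$. There are at most $\mathrm{poly}(1/\varepsilon)^J$ skeletons. A plan on that tree *realizes* $\Sigma$ if it is balanced, has cap $B$, and each $(Q_z,A_z,\hat a_z)$ fits $\sigma_z$ with slack 0.

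The *type* of an object lists the nodes where it is probed and the leaves where it is accepted, with at most one entry on each root-to-leaf path. There are at most $4^J$ types.

Introduce variables $\lambda_{i\theta}\ge0$ for objects $i$ and types $\theta$, with $\sum_\theta\lambda_{i\theta}=1$. The conditions for realizing $\Sigma$ are linear in these variables, and there are at most $10J$ of them. The cost $\sum_zK^{-\mathrm{depth}(z)}c(Q_z)$ is also linear.

If this program is feasible, compute a vertex of minimum cost. Give the empty type to every object that is split between types, and call the resulting plan $P_\Sigma$.

**Lemma 6 (Rounding).** *If a plan $P$ realizes $\Sigma$, then $P_\Sigma$ has cap $B$, $\mathrm{cost}(P_\Sigma)\le\mathrm{cost}(P)$ and $\mathrm{qual}(P_\Sigma)\ge\mathrm{score}(\Sigma)-O(\varepsilon)$.*

### 4.3 Algorithm PQB and Its Optimality

> **Algorithm PQB**
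> 1. If $\mu\le\mu_0$, take the flow polytope of §4.1. Otherwise take the plans $P_\Sigma$ for all skeletons whose program is feasible.
> 2. Let $\mathcal F$ consist of all mixtures of these strategies and the prefixes $D_0,\dots,D_n$.
> 3. Compute cost and quality exactly, as linear functions on $\mathcal F$.
> 4. Solve the query's optimization problem over $\mathcal F$ by linear programming, and execute the solution.

**Theorem 1.** *Assume Proxy Quality and $\gamma_p,\gamma_r\in\{0\}\cup[\varepsilon,1-\varepsilon]$. For any costs and any cap $B$, one can construct in time*

$$2^{2^{\mathrm{poly}(1/\varepsilon)}}\cdot\mathrm{poly}(\text{input size})$$

*a polytope $\mathcal F$ of strategies with cap $B$, on which cost and quality are explicit linear functions, with the following property. For every strategy $\pi$ with cap $B$, some $\pi'\in\mathcal F$ satisfies*

$$\mathrm{cost}(\pi')\le\mathrm{cost}(\pi)\qquad\text{and}\qquad\mathrm{qual}(\pi')\ge\mathrm{qual}(\pi)-\varepsilon .$$

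For PT and RT queries, the loss in success probability can be removed.

**Corollary 1.** *For fixed targets, $\delta$ and $\varepsilon$, PQB achieves each of the following in polynomial time.*

1. *It returns a feasible strategy for Problem 1 whose expected CR is within $\varepsilon$ of the optimum.*
2. *For a PT or RT query, suppose some strategy with cap $B$ has $PoS\ge1-\delta$ and expected CR at least $\rho$. PQB returns a strategy with cap $B$, $PoS\ge1-\delta$ and expected CR at least $\rho-\varepsilon$ that costs no more than any such strategy.*
3. *For a joint-target query, suppose some strategy with cap $B$ has $PoS\ge1-\delta$. PQB returns a strategy with cap $B$ and $PoS\ge1-\delta-\varepsilon$ that costs no more than any such strategy.*

*Proof.* Part 3 is immediate. For the other parts, apply Theorem 1 with accuracy $\eta\le\varepsilon\delta/2$ to an optimal strategy, obtaining $\pi'$. The answer $D_0$ is always valid for PT and $D_n$ is always valid for RT, and both cost nothing. Return that answer with probability $\theta=\eta/(\delta+\eta)$, and otherwise run $\pi'$. This mixture lies in $\mathcal F$, fails with probability at most $(1-\theta)(\delta+\eta)=\delta$, and loses at most $\theta+\eta\le\varepsilon$ in expected CR. Step 4 finds a point at least as good. ∎

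Since $\mathcal F$ contains the prefixes, PQB is never worse than PQA on Problem 1. At $B=0$ it is exactly optimal, by [1, Theorem 1].

## 5 Comparison with Baselines

Our comparison is analytic. Call a strategy with unit costs and cap $B$ *committed* if its answer size is within $B$ of a number $k$ drawn before the first probe. This class contains PQA, Pivot, every cascade whose accept and reject thresholds are set before probing, and all their mixtures.

**Proposition 1.** *For RT queries with $\gamma_r=1/3$ and $\delta=0.13$, there are unit-cost instances with $\mu\to\infty$ on which the optimal expected precision is at least $1/2$, while every feasible committed strategy attains at most $0.26+o(1)$.*

PQB attains at least $1/2-\varepsilon$ on these instances. Unless P = NP, the error $\varepsilon$ in Theorem 1 cannot be removed in general.

**Proposition 2.** *With arbitrary costs, computing the optimal value of Problem 1 is NP-hard, even for PT queries with $\gamma_p=\delta=1/2$.*

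## 6 Related Work

**Ranking principles.** The optimality of prefixes under independent labels goes back to Lewis [6]; see also [7]. Our closest predecessors are [1] and [2]. Pivot is exact for a fixed answer size and covers some dependent label distributions. We do not improve on it in that setting.

**Proxy cascades.** SUPG [3], BARGAIN [4] and streaming cascades [5] learn thresholds from samples and do not need known probabilities. Joglekar et al. [8] optimize accept, evaluate and discard decisions for groups of tuples. Cortes-Gomez et al. [9] show that screening an interval of scores is optimal in a population model. Kim and Pae [10] optimize targets on ratios of expected counts. Our guarantee concerns realized precision and recall and is measured against all adaptive strategies.

**Stochastic optimization.** Replacing a policy by a bounded tree of batches and enumerating signatures comes from [11, 12, 13]. Poisson approximation is central to [12], and guessing followed by LP rounding is used in [14]. The adaptive knapsack schemes of [11, 12] relax the capacity, which here would mean relaxing the target. De [15] keeps the capacity exact for non-adaptive Bernoulli knapsack by separating small and large variance, and our case split follows that pattern.

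We also use Le Cam's Poisson coupling, Skorokhod's embedding [18] and the vertex rounding of [16]. Lemma 3 is close in spirit to piecewise-constant approximation in stochastic control [19]. The steps specific to this paper are the two delayed simulations (Lemmas 1 and 3) and the repair of both margins (Lemma 4).

## 7 Conclusion and Discussion

Under Proxy Quality, PT and RT queries can be answered almost optimally at every oracle budget while keeping the statistical guarantee intact. The error is additive, the probabilities must be known, and the dependence on $\varepsilon$ is far from practical. We leave open whether time polynomial in $1/\varepsilon$ is possible, and whether the exact problem is hard with unit costs.

## A Appendix

### A.1 Proof of Lemma 1

**Real labels.** Let $\Lambda\le\mu$ be the sum of $p_i$ over the light objects. Take a rate-one Poisson process on $[-\kappa,\Lambda]$. An interval of length $p_i$ defines a Bernoulli$(p_i)$ label as follows. The label is 1 if the interval contains a point, or if an independent auxiliary coin of bias $1-(1-p_i)e^{p_i}\le p_i^2$ lands heads.

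Generate the real light labels by tiling $[0,\Lambda]$ in sorted order. A strategy may act as if a probe revealed the process on the object's interval, because it can sample the process there given the label. It samples the process on $[-\kappa,0]$ privately.

**Simulation.** The strategy $\pi'$ runs $\pi$ on simulated labels. Heavy objects have their real labels, and heavy probes are carried out as requested. Simulated light labels come from a tiling of $[-\kappa,\Lambda-\kappa]$, with separate auxiliary coins. Objects receive intervals from left to right as $\pi$ requests them. For the analysis, the remaining objects receive theirs after $\pi$ stops. By independence of increments, the simulation has the law of a true run of $\pi$.

Suppose a request makes $T$ the set of light objects requested so far. Then $\pi'$ extends its real probes to the longest sorted prefix $P$ with $p(P)\le p(T)$. Since $p(P)\ge p(T)-\kappa$, the requested interval has been revealed.

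If $P\neq\varnothing$, let $\lambda$ be the largest ratio $c_i/p_i$ in $P$. Then

$$c(P\setminus T)\le\lambda\,p(P\setminus T)\le\lambda\,p(T\setminus P)\le c(T\setminus P).$$

Thus $\pi'$ never spends more than the simulated $\pi$.

**Answer.** If $\pi$ accepts more than $\mu_0/\varepsilon^2$ light objects, $\pi'$ accepts all unprobed objects. Otherwise it accepts just the heavy objects that $\pi$ accepts. Each of the following statements fails with probability $O(\varepsilon)$.

1. No auxiliary coin lands heads, no point lies in $[-\kappa,0]\cup[\Lambda-\kappa,\Lambda]$, and no two points are within distance $\kappa$. The failure probability is at most $2\kappa\mu+2\kappa+\kappa(\mu+\kappa)$.
2. There are at most $\mu_0/\varepsilon$ simulated neighbors. This follows from Markov's inequality.
3. If $\pi$ accepts at most $\mu_0/\varepsilon^2$ light objects, none of them is a simulated neighbor. The failure probability is at most $\kappa\mu_0/\varepsilon^2=\varepsilon$.

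Assume all three. If $\pi$ accepts more than $\mu_0/\varepsilon^2$ light objects, its precision is below $\varepsilon$, so it is valid only if $\gamma_p=0$. Here $\pi'$ has recall 1, loses at most $\varepsilon$ in precision, and is valid whenever $\pi$ is.

Otherwise, the light neighbors under either labeling correspond one-to-one to the Poisson points. Those returned by $\pi$ correspond to points in $[0,p(T)-\kappa]$, all of which $\pi'$ finds. So the total number of neighbors is the same, and $\pi'$ returns at least as many neighbors and no more non-neighbors. Neither measure decreases. ∎

### A.2 Proof of Lemma 2

(a) A Brownian motion started at 0 and stopped on leaving $(-b,1-b)$ has the law of a centered Bernoulli$(b)$ variable. With $\nu=b(1-b)$, the exit time has mean $\nu$ and second moment $\nu(1+\nu)/3\le\nu$.

Embed the flips successively in a Brownian motion $W$, so that $M=W_\tau$ for an integrable stopping time $\tau$. Then $\tau-V$ is a sum of martingale differences, and $\mathbb E(\tau-V)^2\le\mathbb EV\le s^2$. By the Itô isometry,

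$$\mathbb E(W_\tau-W_w)^2=\mathbb E|\tau-w|\le u+s .$$

Since $W_w$ has the law of $\sqrt wZ$, part (a) follows.

(b) The quantile coupling minimizes the expected distance between two real random variables. So (a) holds with $Z=\Phi^{-1}(U)$, where $U$ defines the bin, and gives an error of at most $\sqrt{2s}\le\sqrt h/L$.

It remains to bound $\mathbb E|Z-g(\zeta)|$. By Chebyshev's inequality, all finite bin boundaries and all values $g(\zeta)$ are $O(\sqrt K)$ in absolute value. The inner bins each have probability $1/K$ and have total width $O(\sqrt K)$, so they contribute $O(K^{-1/2})$. The two outer bins contribute $O(K^{-1/2})$ by Cauchy–Schwarz. Finally, $K^{-1/2}=1/L$. ∎

### A.3 Proof of Lemma 3

**Rounds.** After $\pi$ stops, continue with fair dummy flips. Cut the sequence of flips into rounds, ending each round as soon as its conditional variances total at least $h$. Each total lies in $[h,h+1/4]$.

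Let $M_j$ be the centered sum of round $j$, and let $T_j$ be the set of objects probed in it. Let $\rho$ be the round containing the first dummy flip. Then $h\le v(T_j)\le h+1$ for $j<\rho$, and $v(T_\rho)<h$. Also $\rho-1\le\mu/h\le L$.

Let $\zeta_j$ be the bin of $M_j$ under its conditional law given the earlier rounds. It is uniform and independent of the earlier rounds and bins. We may therefore generate the process by drawing $\zeta_j$ first, and then drawing round $j$ conditionally on $\zeta_j$ and the past.

**The plan.** Draw round 1 at the root. A node holding rounds $1,\dots,j$ has batch $T_j$. If $j=\rho$, it is a leaf $z$, and $A_z,a_z$ are the accepted set and count of that run. Otherwise, for each $\zeta\in\{1,\dots,K\}$, create a child by drawing round $j+1$ conditionally on the past and on $\zeta_{j+1}=\zeta$.

Every path is a possible run of $\pi$. So its batches are disjoint and cost at most $B$, and the plan is balanced. A uniform random walk down this random tree reproduces the joint law of the rounds and of $\zeta_2,\dots,\zeta_\rho$. This proves the claim about the ending.

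**The error.** Let $M'$ be the centered sum of the dummy flips in round $\rho$. Then

$$a_z-\hat a_z=M_1-M'+\sum_{j=2}^{\rho}\bigl(M_j-\sqrt h\,g(\zeta_j)\bigr).$$

Both $M_1$ and $M'$ have second moment at most $h+1$. Bound the last sum by the sum of absolute values over $j=2,\dots,L+1$. By Lemma 2(b), applied conditionally on the past, each term has expectation $O(\sqrt h/L)$. The total is $O(\sqrt h)$. ∎

### A.4 Proof of Lemma 4

We use the following consequence of the Berry–Esseen theorem. If $v(T)>0$, then for every interval $I$,

$$\Pr[N_T\in I]=O\bigl((|I|+1)/\sqrt{v(T)}\bigr).\tag{2}$$

Moving $i$ from $R$ to $A$ adds $X_i-\gamma_p$ to $G_p$ and $X_i$ to $G_r$. Each margin has variance at most $\mu$, and $3\Delta+q\le s\le\varepsilon^3\mu/4$.

**Case 1: $R$ contains $q$ objects with $p_i\ge1-\varepsilon/2$.** Move them to $A$. Each margin increases by a quantity with mean at least $q\varepsilon/2\ge8\Delta$ and variance at most $q$. By Chebyshev's inequality, both increase by at least $4\Delta$, except with probability $O(q/\Delta^2)=O(\varepsilon)$.

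Outside Case 1, we claim that

$$\Pr[-\Delta\le G_r<3\Delta+q]=O(\varepsilon).\tag{3}$$

If $\gamma_rp(R)\le\varepsilon^3\mu/2$, then $m_r\ge\varepsilon^3\mu/2$, and Chebyshev's inequality gives (3). Otherwise $\gamma_r\ge\varepsilon$ and

$$v(R)\ge\tfrac{\varepsilon}{2}\,(p(R)-q)\ge\varepsilon^4\mu/8 .$$

Given $N_A$, the event in (3) confines $N_R$ to an interval of length $(4\Delta+q)/\gamma_r=O(\varepsilon^3s)$. So (2) gives (3).

**Case 2: Case 1 fails, $\gamma_p>0$, and $A$ contains $q$ objects with $p_i\le\varepsilon/2$.** Move them to $R$. The increase in $G_p$ has mean at least $q\varepsilon/2$ and variance at most $q$. It is therefore at least $4\Delta$, except with probability $O(\varepsilon)$. The margin $G_r$ falls by at most $q$, and (3) completes this case.

**Case 3: neither case applies.** Move nothing. Put $f=|A|-p(A)$, so that $m_p=(1-\gamma_p)t-\gamma_pf$. If $\gamma_pf\le\varepsilon^3\mu/2$, then $m_p\ge\varepsilon^3\mu/2$. Otherwise $\gamma_p>0$ and $v(A)\ge\frac\varepsilon2(f-q)\ge\varepsilon^4\mu/8$. Chebyshev's inequality or (2), respectively, gives $\Pr[-\Delta\le G_p<3\Delta]=O(\varepsilon)$. Combine this with (3). ∎

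### A.5 Proof of Lemma 5

Draw the labels outside $Q$ independently after all the variables in the statement. The resulting precision and recall have the same joint law as under $\pi$. Let $\mathcal E$ be the event

$$|a-\hat a|\le\Delta/4,\qquad|\xi_A|\le s/\varepsilon,\qquad|N-\mu|\le s/\varepsilon .$$

By the inequalities of Markov and Chebyshev, $\Pr[\mathcal E]\ge1-O(\varepsilon)$. On $\mathcal E$ we have $|N_S-t|\le2s/\varepsilon$ and $\bigl||S|-\ell\bigr|\le s$. Since $\ell\ge t$, it follows that on $\mathcal E$,

$$|M_r-t/\mu|\le\varepsilon^2,\qquad\text{and}\qquad|M_p-t/\ell|\le\varepsilon\ \text{ if }t\ge\varepsilon^3\mu/2.\tag{4}$$

We also use a coupling. Suppose a triple fits a tuple signature with slack at most $\sqrt h$. Apply Lemma 2(a) separately to its accepted and rejected sets, with $u=2h\ge s$. By Markov's inequality, there are independent standard normals such that, except with probability $O(\varepsilon)$,

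$$|\xi_A-\sqrt{w_A}Z_A|\le\Delta/4\qquad\text{and}\qquad|\xi_R-\sqrt{w_R}Z_R|\le\Delta/4.\tag{5}$$

**(a)** If $t<\varepsilon^2\mu$, take $A'=\varnothing$ and $\sigma=\bot$. On $\mathcal E$, (4) gives $M_r<\varepsilon$, so the answer is valid only if $\gamma_r=0$. The score of $\bot$ therefore loses at most $\varepsilon$ in each coordinate.

Otherwise take $A'$ from Lemma 4. Choose the largest $\alpha,\beta,y_p,y_r$ allowed by (1) for $(Q,A',\hat a)$ with slack 0, and round the two variances down to obtain $w_A,w_R$. The repair changes $t$ and $\ell$ by at most $q$. Hence an admissible $\beta$ exists, and (4) gives $\alpha\ge M_p-O(\varepsilon)$ and $\beta\ge M_r-O(\varepsilon)$ on $\mathcal E$.

For the first coordinate, condition on $(Q,A,a,\hat a)$. On $\mathcal E$, validity implies $G_p,G_r\ge-\Delta$. By Lemma 4 it suffices to show, for each margin, that the event $\{G'\ge3\Delta,\ \Gamma<\Delta\}$ has probability $O(\varepsilon)$ under the coupling (5) for the repaired triple. Let $m'$ be the mean of $G'$.

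- If $|m'|\le s/\varepsilon$, then $y\ge m'-\Delta$, and (5) gives $\Gamma\ge G'-3\Delta/2$.
- If $m'>s/\varepsilon$, then $y=s/\varepsilon$, and $\Pr[\Gamma<\Delta]=O(\varepsilon^2)$ by Chebyshev's inequality.
- If $m'<-s/\varepsilon$, then $\Pr[G'\ge3\Delta]\le\varepsilon^2$ by the same inequality.

**(b)** If $\sigma=\bot$, the precision is 1, and the answer is valid whenever $\gamma_r=0$.

Otherwise $t\ge\varepsilon^3\mu-\sqrt h\ge\varepsilon^3\mu/2$. By (1) and (4), $M_p\ge\alpha-O(\varepsilon)$ and $M_r\ge\beta-O(\varepsilon)$ on $\mathcal E$. When $\mathcal E$ and (5) both hold, each margin computed with the true count $a$ is at least

$$\Gamma-\sqrt h-\Delta/4-\Delta/2\ \ge\ \Gamma-\Delta .$$

So $\Gamma_p,\Gamma_r\ge\Delta$ implies validity. Taking expectations proves (b). ∎

### A.6 Proof of Lemma 6

The plan $P$ is a feasible point, so the optimum is at most $\mathrm{cost}(P)$. Apart from nonnegativity, there are $n$ equalities and at most $10J$ other constraints. A vertex therefore has at most $n+10J$ nonzero coordinates. Every object has at least one, so at most $10J\le\sqrt h$ objects are split.

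Giving an object the empty type increases no path cost and no batch variance, and it keeps empty accepted sets empty. It changes each of $t-\alpha\ell$, $t$, $m_p$, $m_r$ and each variance by at most 1. Thus $P_\Sigma$ meets the cap and the cost bound, and its leaves fit their signatures with slack $\sqrt h$. Moreover, $|v(T_x)-h|\le s$ at internal nodes and $v(T_z)\le h$ at leaves.

When $P_\Sigma$ is executed, the labels in the current batch are independent of the past. By Lemma 2(b), each internal level contributes $O(\sqrt h/L)$ to $\mathbb E|N_{Q_z}-\hat a_z|$. The leaf batch contributes at most $\sqrt h$. The total is $O(\sqrt h)$, so Lemma 5(b) applies. Since $z$ is reached with probability $K^{-\mathrm{depth}(z)}$, the expected score is $\mathrm{score}(\Sigma)$. ∎

### A.7 Proof of Theorem 1

It suffices to obtain a loss of $O(\varepsilon)$, since dividing $\varepsilon$ by a constant preserves the condition on the targets. For $\mu\le\mu_0$, apply Lemma 1.

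Let $\mu>\mu_0$. Every strategy is a finite mixture of deterministic ones and $\mathcal F$ is convex, so assume that $\pi$ is deterministic. Take the random plan of Lemma 3. Apply Lemma 5(a) to its random leaf, replacing each $A_z$ by $A_z'$ and attaching a signature. We obtain a random plan $P$ that realizes a random skeleton $\Sigma$, with

$$\mathbb E\,\mathrm{cost}(P)=\mathrm{cost}(\pi),\qquad\mathbb E\,\mathrm{score}(\Sigma)\ge\mathrm{qual}(\pi)-O(\varepsilon).$$

Let $\pi'$ draw $\Sigma$ and execute $P_\Sigma$. It lies in $\mathcal F$ and, by Lemma 6, has the required cost and quality.

For the running time, $J$ and $\mu_0/\kappa$ are $2^{\mathrm{poly}(1/\varepsilon)}$. So the number and sizes of all the linear programs obey the stated bound. For a leaf of a plan, the probability of reaching it with each count $a$ is obtained by convolving the batch distributions, weighted by the bin probabilities. The quality of an ending is then a sum over the values of $N_A$ and $N_R$, whose laws are also convolutions. The same sum evaluates the stopping actions of §4.1. All of this is exact rational arithmetic within the stated time. ∎

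### A.8 Proof of Proposition 1

Take a head $H$ of $m$ objects with $p_i=1/2$ and a tail $T$ of $m^5$ objects with $p_i=m^{-4}$. Let $B=\bar B=m$. Then $\mu=3m/2$, and $(2N_H-m,\ N_T-m)/\sqrt m$ converges in law to a pair $(Z_1,Z_2)$ of independent standard normals.

Consider the strategy that probes $H$. It accepts nothing further if $N_H\ge m/2$, and accepts all of $T$ otherwise. Its precision is 1 with probability at least $1/2$. It fails only if $m\le2N_H<N_T$, and the probability of this tends to $\Pr[0\le Z_1<Z_2]=1/8<\delta$.

Now take a committed strategy and condition on $k$. If $k>m^2$, the expected precision is at most $\mu/(m^2-m)=o(1)$. If $k\le m^2$, at most $m^2+2m$ tail objects are probed or accepted, so with probability $1-o(1)$ none of them is a neighbor. The answer then fails whenever $N_T>2N_H$, which has probability $1/2-o(1)$. Feasibility forces $\Pr[k\le m^2]\le2\delta+o(1)$, and the bound follows. ∎

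### A.9 Proof of Proposition 2

Take a knapsack instance with costs $c_i$, capacity $B$, positive integer values $w_i$ of total $W$, and optimum $W^*$. Put $p_i=w_i/(5W^2)$ and $\bar B=B$. Then $\mu=1/(5W)$. Write $x=(W-W^*)/(5W^2)\le\mu$.

One feasible strategy returns $D$ with probability $1/2$. Otherwise it probes an optimal knapsack and returns the neighbors found. This strategy has $\mathbb E[1-M_r]\le x/2$.

Conversely, fix the private randomness of a feasible strategy and consider its run when every reply is negative. If this run returns a nonempty answer, the strategy fails whenever $N=0$, which has probability at least $1-\mu$. So the private randomness produces such a run with probability at most $1/(2(1-\mu))\le1/2+\mu$.

If the run returns the empty set, recall is zero whenever there is exactly one neighbor and the run does not probe it. The probed set is a feasible knapsack, so this has probability at least $(1-\mu)x$. Hence

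$$\mathbb E[1-M_r]\ge(\tfrac12-\mu)(1-\mu)x\ge x/2-2\mu^2 .$$

The optimal loss thus lies in $[x/2-2\mu^2,\ x/2]$. Since $2\mu^2<1/(10W^2)$, these intervals are disjoint for distinct integers $W^*$. The optimal value of Problem 1 therefore determines $W^*$. ∎
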